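\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,parskip}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\inprob}{\stackrel{\mathbb{P}}{\rightarrow}}
\newcommand{\cas}{\stackrel{\mathrm{a.s.}}{\rightarrow}}

\title{\bf A Short Proof of the Consistency of Adaptive Nested Sampling via Sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
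We give a short, self-contained proof of the consistency theorem of Salomone, South, Drovandi, Kroese and Johansen for adaptive nested sampling via sequential Monte Carlo (ANS-SMC). The existing proof starts from a law of large numbers for adaptive multilevel splitting and transfers it to the estimators by weak convergence arguments. Here, a single induction replaces both stages. It uses the Cauchy--Schwarz inequality and a fourth-moment bound, and quotes no result on particle systems. The smoothness assumptions reduce to the absence of likelihood plateaus, and every posterior-integrable test function is covered. For a square-integrable likelihood, the same induction gives almost sure convergence of the evidence estimator and, outside one boundary case, of the termination time.
\end{abstract}

\section{Introduction}

Two basic tasks in Bayesian computation are to evaluate
\begin{equation}\label{eq:goal}
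\cZ=\eta(\cL)\qquad\text{and}\qquad \pi(\varphi)=\eta(\varphi\cL)/\cZ ,
\end{equation}
where $\eta$ is a \emph{prior} distribution on a measurable space $E$, the measurable function $\cL:E\to[0,\infty)$ is the \emph{likelihood}, and $\mu(f)$ stands for $\int f\,\dd\mu$. The number $\cZ$ is the \emph{evidence}, and $\pi$ is the \emph{posterior}.

\emph{Nested sampling} (NS; \citealp{Skilling2006}) estimates both quantities by sampling from the prior above a rising sequence of likelihood thresholds. \citet{Chopin2010} analysed it for exact, independent samples. \citet{Salomone2025} recast it as a \emph{sequential Monte Carlo} (SMC) sampler in the sense of \citet{DelMoral2006}, which allows the samples to come from Markov chain Monte Carlo (MCMC). Their main result (Proposition~2 of that paper) is the consistency of the adaptive algorithm, ANS-SMC, in which the particles determine the thresholds and the termination time.

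The difficulty is that both the selection rule and the MCMC kernel depend discontinuously on a random threshold. The theory of adaptive SMC in \citet{Beskos2016} requires continuous dependence, and so does not apply. \citet{Salomone2025} instead invoke Theorem~3.1 of \citet{Cerou2016} on \emph{adaptive multilevel splitting}. That theorem gives almost sure convergence of the thresholds and of averages of bounded functions, and convergence in probability for square-integrable functions. Five further lemmata lead to the estimators. They involve continuous convergence, Alexandroff's theorem, a subsequence argument, and a dominated convergence theorem for varying measures.

The purpose of this note is to prove the result directly. Its contributions are the following.
\begin{enumerate}
\item The multilevel splitting theorem and the transfer argument are replaced by one induction (Lemma~\ref{lem:main}). The random threshold is confined to a fixed band of small prior mass, and one inequality each then deals with selection and with an MCMC step. The thresholds need not converge, and ties need no separate treatment.
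\item The induction is carried out for one class of functions, $L^2(\eta)$, and one mode of convergence, almost sure. This is made possible by a short sampling lemma (Lemma~\ref{lem:sample}), and it makes the almost sure convergence of the termination time immediate.
\item The resulting statement (Proposition~\ref{prop:main}) has weaker hypotheses and stronger conclusions than the original.
\end{enumerate}

Several ingredients are inherited. Following an SMC algorithm one operation at a time is standard \citep{Crisan2002,Douc2008}, as is enclosing an empirical quantile between two fixed levels. The closest earlier work is \citet{Cerou2016}. Indeed, \citet{Salomone2025} record a referee's observation that elementary approximations like those in Propositions~6.1--6.2 of that work could replace their Lemma~3, although this alone would leave the appeal to Theorem~3.1 in place. Our Lemma~\ref{lem:sample} is a conditional version of the theorem of \citet{Hsu1947}, proved by the classical method of truncation and moments; see \citet{Erdos1949} and, for independent arrays, \citet{Hu1989}.

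Section~\ref{sec:NS} introduces the target measures and kernels. Section~\ref{sec:ANS} states the algorithm and the result, and compares the latter with the original. Section~\ref{sec:disc} is a brief discussion. The complete proof is in Appendix~\ref{ap:proof}. Appendix~\ref{ap:examples}, which the proof does not use, gives two examples concerning the termination time.

\section{Nested sampling via SMC}\label{sec:NS}

Throughout, we assume that the likelihood is integrable and has no plateaus:
\begin{equation}\label{eq:H}
\cL\in L^1(\eta)\qquad\text{and}\qquad \eta(\cL=l)=0\quad\text{for every } l\ge0 .
\end{equation}
In particular, $0<\cZ<\infty$. Write $\cA_l=\{\cL\ge l\}$. The function $l\mapsto\eta(\cA_l)$ is continuous and falls from $1$ to $0$. Given $\alpha\in(0,1)$, we may therefore choose levels $0=L_0<L_1<\cdots$ with $\eta(\cA_{L_t})=\alpha^t$. Define
\[
\gamma_t(f)=\eta(f\,\I_{\cA_{L_t}}),\qquad
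\cZ_t=(\gamma_t-\gamma_{t+1})(\cL),\qquad
\xi_t=\gamma_t(\cL)/\cZ .
\]
These do not depend on the choice of levels. The number $\cZ_t$ is the evidence in the $t$-th likelihood shell, and $\xi_t$ is the fraction of the evidence remaining above $L_t$. By dominated convergence, $\xi_t$ decreases from $\xi_0=1$ to $0$. Hence, for a tolerance $\epsilon\in(0,1)$,
\[
T=\min\{t\ge1:\xi_t<\epsilon\}<\infty .
\]

The moves at iteration $t$ are built from a fixed $\eta$-reversible Markov kernel $K_t$, by rejecting proposals below a level $l$:
\begin{equation}\label{eq:M}
M_{t,l}f=K_t(f\,\I_{\cA_l})+f\,K_t(\I_{\cA_l^c}).
\end{equation}
A chain started in $\cA_l$ stays there, and the algorithm starts no other chain. The definition of $M_{t,l}$ outside $\cA_l$ is thus immaterial, and we use \eqref{eq:M} on all of $E$.

Reversibility means that $\eta(g\,K_tf)=\eta(f\,K_tg)$ for $f,g\ge0$. With $\|\cdot\|$ denoting the norm of $L^2(\eta)$, it gives
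\begin{equation}\label{eq:facts}
\eta K_t=\eta,\qquad \|K_tf\|\le\|f\|,\qquad \gamma_tM_{t,L_t}=\gamma_t .
\end{equation}
The first is the case $g=1$, and the second follows by Jensen's inequality. For the third, put $\cA=\cA_{L_t}$ and note that
$\eta(\I_{\cA}M_{t,L_t}f)=\eta\big(f\,\I_{\cA}\,[K_t\I_{\cA}+K_t\I_{\cA^c}]\big)=\eta(f\,\I_{\cA})$.

\section{Adaptive NS-SMC}\label{sec:ANS}

We recall Algorithm~3 of \citet{Salomone2025}. Fix a number $r\in\mathbb N$ of MCMC repeats, and take $N$ large enough that $m=\lfloor N(1-\alpha)\rfloor\ge1$. Draw $X_0^{(1)},\dots,X_0^{(N)}$ independently from $\eta$. Iteration $t\ge1$ has three steps.
\begin{enumerate}
\item {\bf Select.} List the particles as $X_{t-1,(1)},\dots,X_{t-1,(N)}$ in increasing order of likelihood, breaking ties by auxiliary uniform variables or by any other rule. Set $L_t^N=\cL(X_{t-1,(m)})$. The particles of rank greater than $m$ \emph{survive}.
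\item {\bf Resample.} Make $N$ independent uniform draws from the survivors.
\item {\bf Mutate.} Move each draw independently by $r$ steps of $M_{t,L_t^N}$, obtaining $X_t^{(1)},\dots,X_t^{(N)}$.
\end{enumerate}
For the analysis we let the iterations continue indefinitely, which does not affect the output. The weighted empirical measures of the population and of the survivors are
\[
\gamma_t^N=\frac{\alpha^t}{N}\sum_{k=1}^N\delta_{X_t^{(k)}},\qquad
\rho_t^N=\frac{\alpha^{t-1}}{N}\sum_{k=m+1}^N\delta_{X_{t-1,(k)}} .
\]
The algorithm estimates the evidence in a shell by $\cZ_t^N=(\gamma_t^N-\rho_{t+1}^N)(\cL)$ and the remaining evidence by $\cR_t^N=\rho_t^N(\cL)$. It terminates at
\[
T^N=\inf\{t\ge1:\xi_t^N\le\epsilon\},\qquad
\xi_t^N=\frac{\cR_t^N}{\cR_t^N+\sum_{p=0}^{t-1}\cZ_p^N}.
\]
A run stopped at time $s$ returns the discarded particles and the last population. Together they form the measure
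\begin{equation}\label{eq:Gamma}
\Gamma_s^N=\sum_{t=0}^{s-1}\big(\gamma_t^N-\rho_{t+1}^N\big)+\gamma_s^N .
\end{equation}
The estimators of \eqref{eq:goal}, defined arbitrarily if $T^N=\infty$, are
\[
\cZ^{N,T^N}=\Gamma_{T^N}^N(\cL),\qquad
\pi^{N,T^N}(\varphi)=\Gamma_{T^N}^N(\varphi\cL)\big/\Gamma_{T^N}^N(\cL).
\]
All limits are taken as $N\to\infty$. The runs for different $N$ are defined on one probability space, with any dependence between them.

\begin{proposition}[Consistency of ANS-SMC]\label{prop:main}
Under \eqref{eq:H}, for every $t\ge0$ and every $\varphi\in L^1(\pi)$,
\begin{gather}
\cZ_t^N\inprob\cZ_t,\qquad \gamma_t^N(\cL)\inprob\gamma_t(\cL),\label{eq:shell}\\
\cZ^{N,T^N}\inprob\cZ,\qquad \pi^{N,T^N}(\varphi)\inprob\pi(\varphi).\label{eq:out}
\end{gather}
If $\cL\in L^2(\eta)$, these four limits hold almost surely, the last provided that $\varphi\cL\in L^2(\eta)$. If $\cL\in L^2(\eta)$ and $\xi_{T-1}\ne\epsilon$, then also
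\begin{equation}\label{eq:time}
T^N\cas T<\infty .
\end{equation}
\end{proposition}

The proof, in Appendix~\ref{ap:proof}, shows that $\gamma_t^N$ and $\rho_t^N$ have the same limit $\gamma_t$. The sum \eqref{eq:Gamma} then telescopes in the limit to $\gamma_0=\eta$, whatever the value of $s$.

\subsection*{Connection with the original result}

\citet{Salomone2025} assume that $\eta$ has a Lebesgue density on $E\subseteq\mathbb R^d$, that $\cL\in L^2(\eta)$ is Lipschitz, and that $\nabla\cL\neq0$ holds $\eta$-almost everywhere. These assumptions imply \eqref{eq:H}. Indeed, if $\cL(x)=l$ and $\nabla\cL(x)\ne0$, then the set $\{\cL=l\}$ misses a small open cone with vertex $x$, so $x$ is not a density point of that set. By Lebesgue's density theorem such points form a null set, and so $\eta(\cL=l)=0$.

Their test functions are the continuous members of $L^2(\eta)$, which lie in $L^1(\pi)$ by the Cauchy--Schwarz inequality. At the final iteration they write $\cZ_t^N$ for $\gamma_t^N(\cL)$, and \eqref{eq:shell} covers both uses of the symbol. Proposition~\ref{prop:main} therefore contains their Proposition~2, read as in the following remark. Table~\ref{tab:comp} compares the two.

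\begin{remark}[On notation]\label{rem:notation}
We have aligned three items of the printed statement with the algorithm. The level $L_t$ is a quantile of order $1-\alpha^t$, printed there as $(1-\alpha)^t$. Our $\xi_t$ uses $L_t$ rather than $L_{t-1}$, as do their Algorithm~3 and Lemma~1. Finally, the excluded boundary value is printed as $1-\epsilon$. That is its value for the accumulated fraction $1-\xi_{T-1}$; for the remaining fraction it is $\epsilon$. Appendix~\ref{ap:examples} shows that this last reading is necessary.
\end{remark}

\begin{remark}[On almost sure termination]
The argument given for \eqref{eq:time} in Lemma~4 of \citet{Salomone2025} shows that $\PP(T^N=T)\to1$. The almost sure assertion needs more, since an SMC estimator can converge in probability without converging almost surely \citep{Rohrbach2022}. Lemma~\ref{lem:sample} supplies what is required.
\end{remark}

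\begin{table}[ht]
\centering\footnotesize
\caption{Comparison of the two consistency results.}\label{tab:comp}
\begin{tabular}{l|c|c}
 & \citet{Salomone2025} & Proposition~\ref{prop:main}\\ \hline
Prior & density on $\mathbb R^d$ & any measurable space\\
Regularity of $\cL$ & Lipschitz, $\nabla\cL\ne0$ a.e. & no plateaus\\
Test functions & continuous, in $L^2(\eta)$ & $L^1(\pi)$\\
$\cL\in L^2(\eta)$ assumed for & all limits & almost sure limits\\
Boundary case excluded for & \eqref{eq:out} and \eqref{eq:time} & \eqref{eq:time}\\
Particle theory quoted & \citet{Cerou2016} & none
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

Apart from \eqref{eq:facts}, the proof uses two features of the kernels. Changing the threshold affects only those proposals that fall between the old and new values, and every $M_{t,l}$ is dominated by the single kernel $K_t+\mathrm{Id}$. No mixing assumption is involved.

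Resampling enters only through Lemma~\ref{lem:sample}, which asks for conditionally independent draws with the correct average law. Proposition~\ref{prop:main} thus also holds for stratified resampling, which \citet{Salomone2025} study numerically. The argument does not give a central limit theorem, for which see \citet{Cerou2016} in the multilevel splitting setting. Like the original result, it does not cover kernels $K_t$ tuned from the particles, or Skilling's algorithm, in which $\alpha$ depends on $N$.

\appendix

\section{Proof of Proposition 1 (Consistency of ANS-SMC)}\label{ap:proof}

Say that a sequence of random finite measures $\mu^N$ \emph{targets} a measure $\mu$ if
\begin{itemize}
\item[(a)] for some constant $C$, we have $\mu\le C\eta$ and $\E\mu^N\le C\eta$ for all $N$; and
\item[(b)] $\mu^N(f)\cas\mu(f)$ for each $f\in L^2(\eta)$.
\end{itemize}
By (a), any fixed $\eta$-null set is almost surely null for every $\mu^N$, so test functions need only be defined $\eta$-almost everywhere. Targeting also implies
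\begin{equation}\label{eq:L1}
\mu^N(f)\inprob\mu(f)\qquad\text{for each } f\in L^1(\eta).
\end{equation}
Indeed, (b) applies to any bounded $g$, and $g$ can be chosen to make the bound $\E|(\mu^N-\mu)(f-g)|\le2C\eta(|f-g|)$ arbitrarily small.

\begin{proof}
By Lemma~\ref{lem:main} below, both $\gamma_t^N$ and $\rho_t^N$ target $\gamma_t$. Hence \eqref{eq:L1} gives \eqref{eq:shell}. By telescoping it also gives, for all $s\ge1$ and $f\in L^1(\eta)$,
\begin{equation}\label{eq:fixed}
\xi_s^N\inprob\xi_s,\qquad
\Gamma_s^N(f)\inprob\sum_{t=0}^{s-1}(\gamma_t-\gamma_{t+1})(f)+\gamma_s(f)=\eta(f).
\end{equation}
Since $\xi_T<\epsilon$, the event $\{T^N\le T\}$ has probability tending to one. On that event,
\[
\big|\Gamma_{T^N}^N(f)-\eta(f)\big|\le\max_{1\le s\le T}\big|\Gamma_s^N(f)-\eta(f)\big| .
\]
Taking $f=\cL$ and $f=\varphi\cL$ proves \eqref{eq:out}.

If $\cL,f\in L^2(\eta)$, then (b) makes \eqref{eq:shell} and \eqref{eq:fixed} almost sure. In that case, almost surely, $T^N\le T$ for all large $N$, and the same inequality gives the almost sure form of \eqref{eq:out}. If moreover $\xi_{T-1}\ne\epsilon$, then $\xi_s\ge\xi_{T-1}>\epsilon$ for every $s<T$. So, almost surely, $T^N=T$ for all large $N$, which is \eqref{eq:time}.
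\end{proof}

\subsection{Technical Lemmata}

\begin{lemma}\label{lem:main}
The measures $\gamma_t^N$ (for $t\ge0$) and $\rho_t^N$ (for $t\ge1$) target $\gamma_t$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:sample} with $\nu^N=\eta$ gives the case $t=0$. Suppose that $\gamma_{t-1}^N$ targets $\gamma_{t-1}$. Write $K=K_t$ and $M_l=M_{t,l}$, and let $f\in L^2(\eta)$.

\emph{Threshold.} For small $\delta>0$, choose levels $L_{t-1}<a<L_t<b$ with $\eta(\cA_a)=\alpha^t+\delta$ and $\eta(\cA_b)=\alpha^t-\delta$. The band $D=\cA_a\setminus\cA_b$ has $\|\I_D\|=\sqrt{2\delta}$. The fractions of the particles $X_{t-1}^{(k)}$ lying in $\cA_a$ and in $\cA_b$ converge almost surely to $\alpha+\delta\alpha^{1-t}$ and $\alpha-\delta\alpha^{1-t}$, while the surviving fraction tends to $\alpha$. Therefore, almost surely, for all large $N$,
\begin{equation}\label{eq:band}
a\le L_t^N<b .
\end{equation}

\emph{Selection.} Under \eqref{eq:band}, a particle outside $D$ survives if and only if it lies in $\cA_{L_t}$, however ties are broken. Thus
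\[
\big|\rho_t^N(f)-\gamma_{t-1}^N(f\,\I_{\cA_{L_t}})\big|\le\gamma_{t-1}^N(|f|\,\I_D).
\]
Both test functions of $\gamma_{t-1}^N$ are deterministic and in $L^2(\eta)$, so, almost surely,
\[
\limsup_N|\rho_t^N(f)-\gamma_t(f)|\le\eta(|f|\,\I_D)\le\|f\|\sqrt{2\delta}.
\]
Letting $\delta\to0$ along a sequence gives (b), and (a) holds because $\rho_t^N\le\gamma_{t-1}^N$. Hence $\rho_t^N$ targets $\gamma_t$.

\emph{Mutation.} We claim that if $\mu^N$ targets $\gamma_t$, then so does $\mu^NM_{L_t^N}$, whatever the dependence between $\mu^N$ and $L_t^N$. Since $M_l\le K+\mathrm{Id}$ for every $l$, we have $\E[\mu^NM_{L_t^N}]\le C\eta(K+\mathrm{Id})=2C\eta$, which is (a). Under \eqref{eq:band}, the sets $\cA_{L_t^N}$ and $\cA_{L_t}$ differ only within $D$. So, outside the fixed $\eta$-null set $\{K|f|=\infty\}$, formula \eqref{eq:M} gives
\[
\big|M_{L_t^N}f-M_{L_t}f\big|\le h:=K(|f|\,\I_D)+|f|\,K\I_D .
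\]
The functions $h$ and $M_{L_t}f$ are deterministic. By \eqref{eq:facts} they lie in $L^2(\eta)$, and $\gamma_t(M_{L_t}f)=\gamma_t(f)$. Applying (b) to both, and then \eqref{eq:facts} and the Cauchy--Schwarz inequality, we obtain, almost surely,
\[
\limsup_N\big|\mu^N(M_{L_t^N}f)-\gamma_t(f)\big|\le\eta(h)\le2\|f\|\sqrt{2\delta}.
\]
Letting $\delta\to0$ along a sequence proves the claim. Used $r$ times, it shows that $\rho_t^NM_{L_t^N}^r$ targets $\gamma_t$.

\emph{Sampling.} Given the run up to and including the selection step, the particles $X_t^{(k)}$ are independent with law $\nu^N=\rho_t^NM_{L_t^N}^r/\rho_t^N(1)$. The denominator is deterministic and tends to $\alpha^t$, so $\nu^N$ targets $\alpha^{-t}\gamma_t$. By Lemma~\ref{lem:sample}, so does the empirical measure $\alpha^{-t}\gamma_t^N$.
\end{proof}

\begin{lemma}\label{lem:sample}
For each $N$, let $\mu^N$ be the empirical distribution of $N$ points that are conditionally independent given a $\sigma$-field $\cF^N$, and let $\nu^N$ be the average of their conditional laws. If $\nu^N$ targets $\nu$, then so does $\mu^N$.
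\end{lemma}

\begin{proof}
Property (a) holds because $\E\mu^N=\E\nu^N\le C\eta$. For (b), it suffices to take $0\le f\in L^2(\eta)$. Put $f_N=f\wedge N$ and $a_N=N^{-2}\eta(f_N^3)$. For $y>0$,
\[
\sum_{N\ge1}\frac{(y\wedge N)^3}{N^2}=\sum_{N<y}N+y^3\sum_{N\ge y}N^{-2}\le3y^2,
\]
so $\sum_Na_N\le3\|f\|^2<\infty$.

Truncation has no effect in the limit. First,
$\PP\big(\mu^N(f)\ne\mu^N(f_N)\big)\le CN\eta(f>N)\le Ca_N$,
so by the Borel--Cantelli lemma $\mu^N(f)=\mu^N(f_N)$ for all large $N$, almost surely. Second, $\nu^N(f\wedge j)\le\nu^N(f_N)\le\nu^N(f)$ for $N\ge j$. Letting $N\to\infty$ and then $j\to\infty$ gives $\nu^N(f_N)\cas\nu(f)$.

It remains to treat $\Delta_N=(\mu^N-\nu^N)(f_N)$. Independent centred variables satisfy $\E(\sum_kY_k)^4\le\sum_k\E Y_k^4+3(\sum_k\E Y_k^2)^2$. Applied conditionally, this gives
\[
\E[\Delta_N^4\mid\cF^N]\le\frac{16\,\nu^N(f_N^4)}{N^3}+\frac{3\,\nu^N(f_N^2)^2}{N^2}
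\le\big(16+3\nu^N(f)\big)\frac{\nu^N(f_N^3)}{N^2}.
\]
The last step uses $f_N\le N$ and the Cauchy--Schwarz bound $\nu^N(f_N^2)^2\le\nu^N(f)\,\nu^N(f_N^3)$. Consequently,
\[
\E\sum_N\frac{\Delta_N^4}{16+3\nu^N(f)}\le C\sum_Na_N<\infty .
\]
The terms of the series thus tend to zero almost surely. Their denominators converge almost surely to a finite limit, so $\Delta_N\cas0$.
\end{proof}

\begin{remark}
The supplement of \citet{Salomone2025} writes the estimators with the indicators $\I\{\cL>L_t^N\}$ in place of ranks. Under \eqref{eq:band}, such an indicator equals $\I_{\cA_{L_t}}$ outside $D$. The inequality in the selection step therefore shows that those versions have the same limits.
\end{remark}

\section{The Conditions for Almost Sure Termination}\label{ap:examples}

Neither of the two conditions for \eqref{eq:time} can be dropped.

\emph{The boundary case.} Let $\eta$ be uniform on $(0,1)$, and take $\cL(x)=x$, $\alpha=1/2$ and $\epsilon=3/4$. Then $T=2$ and $\xi_{T-1}=\epsilon\ne1-\epsilon$. For $N=2m$, we have $T^N=1$ exactly when $\sum_{k>m}X_{0,(k)}\le3\sum_{k\le m}X_{0,(k)}$. Represent the order statistics as normalised partial sums of independent standard exponential variables $e_j$. The event becomes $\sum_{j=1}^{2m}c_je_j\le0$, where $c_j=3j-2m-3$ for $j\le m$ and $c_j=2m-j+1$ for $j>m$. Here $\sum_jc_j=-m$, $\max_j|c_j|=O(m)$, and $\sum_jc_j^2$ has order $m^3$. Lyapunov's central limit theorem gives $\PP(T^{2m}=1)\to1/2$, so $T^N$ has no deterministic limit.

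\emph{Square integrability.} The obstruction is the one in the converse of the Hsu--Robbins theorem \citep{Erdos1949}. Suppose that \eqref{eq:H} holds, that $\cL\notin L^2(\eta)$, and that the runs for different $N$ are independent. Take $\epsilon\in(\xi_1,1)$, so that $T=1$. For every $c>0$ we have $\sum_NN\eta(\cL>cN)=\infty$. By the second Borel--Cantelli lemma, almost surely, infinitely many runs contain an initial particle with likelihood above $cN$, and in these runs $\cR_1^N>c$. On the other hand, $\cZ_0^N\le L_1^N$ is almost surely bounded in $N$, by \eqref{eq:band}. Hence $\limsup_N\xi_1^N=1$, and $T^N\ne T$ infinitely often, almost surely.

\end{document}
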